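# The Cost of Discarding Vertices in Process Design under Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm of Halemane and Grossmann designs a plant for a few of the $N=2^p$ vertices of a box of $p$ uncertain parameters, adds the most infeasible vertex, and repeats. Its authors asked whether the vertex set can be kept small by discarding old vertices. The price of doing so is determined here for plants that are jointly convex in design, controls and parameters, and have a fixed number $n\ge2$ of design variables. If at most $M$ vertices are held, $n<M\le N$, and the initial vertices are chosen independently of the plant, the best worst-case expected number of iterations has exact order $(N/M)^n$. The lower bound holds for linear plants with long coefficients and for every elimination rule, even one that knows the whole plant. For linear plants of encoding length polynomial in $p$ and $M$, a lower bound of order $(N/M)^{n-1}$ is proved. On the plants constructed, the unmodified algorithm stops after $2M+2$ iterations when started from the empty set.

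## Scope

A plant with convex constraints can be operated throughout a box of parameter values if it can be operated at the vertices of the box. Each vertex brings its own copy of the controls and constraints into the design problem, so only a few vertices can be treated together. Halemane and Grossmann (1982) therefore proposed to generate them one at a time, in their Algorithm II.

The design problem in that algorithm grows at every iteration. The authors left open whether the growth can be avoided by eliminating earlier vertices, and suggested that their feasibility function $\psi$ might indicate which ones to eliminate. Elimination can be done without losing finite termination when the problem is also convex in the design. The purpose of this paper is to establish how many iterations it costs under the best possible rule.

## Conclusions and Significance

The following results concern convex plants with a fixed number $n\ge2$ of design variables. They apply to methods that hold at most $M$ vertices, $n<M\le N$, choose their initial set independently of the plant, and afterwards add only the critical vertex.

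1. Every elimination rule needs $\Omega((N/M)^n)$ expected iterations on some linear plant. The exponent is at least $n-1$ for plants of encoding length polynomial in $p$ and $M$.
2. A random initial set that is never discarded achieves $O((N/M)^n)$. Thus, to preserve the $O(N)$ guarantee of the unmodified algorithm, it is necessary and sufficient to hold on the order of $N^{1-1/n}$ vertices.
3. One vertex can make an exponential difference. On the plants of item 1, an empty start and room for $M+1$ vertices permit termination in $2M+2$ iterations.
4. A deterministic rule that keeps the vertices determining the current design, and selects the others from observed values of $\psi$, needs $\Omega(N^n)$ iterations on some linear plant of unrestricted size. This remains true when it may hold half of all vertices.

## Introduction

Algorithm II is an early instance of what is now called column-and-constraint generation (Zeng and Zhao, 2013). Conditions under which outer approximation methods converge despite dropping constraints were given by Topkis (1970), Eaves and Zangwill (1971), and Gonzaga and Polak (1979). More recently, Zhou et al. (2018) proved linear convergence of a limited-memory cutting-plane method under smoothness and strong convexity, while Bettiol et al. (2022) showed that a natural dropping rule in simplicial decomposition can cycle. These results do not determine the best iteration count for a given number of retained constraints.

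The known lower bounds address different questions. Those for the simplex method concern particular pivot rules (see Amenta and Ziegler, 1999). The memory bounds of Marsden et al. (2022) and Yu and Blanchard (2026) concern oracle algorithms with a limited number of bits, and draw their strength from growing dimension. Here the dimension is fixed, the plant is explicit, and the elimination rule has unlimited information and computing power. A matching trade-off in this setting does not appear to be known.

The closest ideas come from pebble games on graphs. Lengauer and Tarjan (1982) obtained time-space trade-offs whose factors multiply across layers, and Gilbert et al. (1980) showed that a minimal saving in space can cause an explosion in time. The main task below is to force such a game on a linear plant, with one design variable per layer and with the moves dictated by the most infeasible vertex. The matching upper bound is an application of the sampling argument of Clarkson and Shor (1989).

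## Mathematical Formulation

Let $T=[0,1]^p$ be the region of parameters, $V=\{0,1\}^p$ its vertex set, and $N=2^p$. A design $d\in D\subset\mathbb R^n$ can be operated at $\theta\in T$ if

$$\psi(d,\theta)=\min_z\max_j f_j(d,z,\theta)\le0, \tag{1}$$

where $z$ is the vector of controls. The design problem for a set $W\subseteq V$ is

$$\text{minimize } C(d)\quad\text{s.t.}\quad d\in D,\qquad \psi(d,v)\le0\ \ (v\in W). \tag{2}$$

The plant is called *convex* if:

- $D$ is compact and convex, and $C$ is convex and continuous;
- the $f_j$ are jointly convex, the minimum in (1) is attained, and $\psi$ is continuous in $d$;
- problem (2) is feasible for $W=V$.

It is called *linear* if, in addition, $D$ is a box and $C$ and the $f_j$ are affine.

The cost $C$ does not depend on $W$. It may include an operating cost averaged over fixed parameter points. In all the lower bounds the operating cost is zero, so the weights that the original algorithm assigns to its vertices play no role.

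Order the designs by cost, breaking ties lexicographically, and let $d(W)$ be the first feasible design in (2). A *basis* of $W$ is a subset $B$ with $|B|\le n$ and $d(B)=d(W)$. A basis always exists. Indeed, the designs preceding $d(W)$ form a convex set, which together with the feasible sets of the vertices in $W$ has empty intersection. By Helly's theorem, at most $n+1$ of these sets already have empty intersection. The first set is among them, since all the others contain $d(W)$.

A *run* starts from a set $W_0\subseteq V$. Iteration $k=0,1,\dots$ consists of the following steps.

**Step 1.** Compute $d^k=d(W_k)$.

**Step 2.** Find a critical vertex $v^k$, that is, a maximizer of $\psi(d^k,\cdot)$ on $V$. If $\psi(d^k,v^k)\le0$, stop. Otherwise $v^k$ is said to be *generated*.

**Step 3.** Choose any $W_{k+1}$ with $v^k\in W_{k+1}\subseteq W_k\cup\{v^k\}$.

The run has *capacity* $M$ if $|W_k|\le M$ for all $k$. Algorithm II is the run without elimination, which takes at most $N+1$ iterations. Step 3 even permits discarding vertices that determine the current design.

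## Construction of Plants from Layered Systems

It is convenient to describe the behavior of a plant combinatorially. Fix positive integers $R_1,\dots,R_n$. A *state* is an integer vector $a$ with digits $0\le a_j\le R_j$. Write $a_{<j}=(a_1,\dots,a_{j-1})$.

A *layered system* gives each vertex $v$ a *demand* $\phi_j(a_{<j};v)\in\{0,\dots,R_j\}$ at each level $j$. The state $a(W)$ of a set $W$ is defined successively by

$$a_j=\max_{v\in W}\phi_j(a_{<j};v),\qquad j=1,\dots,n, \tag{3}$$

with an empty maximum equal to zero. A vertex *violates* $a$ if $\phi_j(a_{<j};v)>a_j$ for some $j$. No member of $W$ violates $a(W)$.

The system also has a *selector* $\sigma$. This is a partial function from states to vertices such that $\sigma(a)$ violates $a$. It must be defined at every state $a(W)$ that has a violator.

Finally, the system has functions $c_1,\dots,c_\nu:V\to\{0,\dots,R_n\}$ such that

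$$\sigma(a)=v\quad\Longrightarrow\quad a_n\in\{c_1(v),\dots,c_\nu(v)\}. \tag{4}$$

One can always take the $R_n+1$ constant functions, but a shorter list gives a smaller plant. The system has *size* $S$ if $p$, $\nu$ and the bit lengths of the $R_j$ are at most $S$, and all these functions are computed by Boolean circuits of size at most $S$. Throughout, the polynomials denoted by "poly" may depend on $n$.

**Theorem 1.** For every layered system of size $S$ there are a linear plant with $n$ design variables and an injective map $x$ from states to designs with the following properties.

(a) $d(W)=x(a(W))$ for every $W\subseteq V$.

(b) If $a(W)$ has no violator, Step 2 stops at $d(W)$. Otherwise $\sigma(a(W))$ is the unique critical vertex, and it is generated.

(c) The plant has $\operatorname{poly}(S)$ controls and constraints. Its data are integers of at most $R_n\operatorname{poly}(S)$ bits. The parameters occur in only $2p$ constraints, with signs that do not depend on the system.

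**Proof.** The proof has three parts. The first hides a computation in a small perturbation of a parabola. It combines the folding construction of Ben-Tal and Nemirovski (2001), in a form close to the approximation of $x^2$ by Yarotsky (2017), with the standard linear description of logic gates.

**Property 1.** Let a circuit compute $\phi(x,v)\in\{0,\dots,R\}$ from an integer $0\le x<2^L$ and a vertex $v$, where $L,R\ge1$. There is an integer $K_0$ of polynomial bit length with the following property. For every integer $K\ge K_0$, some linear program with $(x,\theta)$ in its right-hand side has a finite convex value $h(x,\theta)$ on $[0,2^L-1]\times T$, and

$$h(x,v)=Kx^2+\phi(x,v)\qquad(x\text{ integer},\ v\in V). \tag{5}$$

Moreover, $h(\cdot,v)$ is nondecreasing for real $x\ge1$. The program has size polynomial in $L$, $p$, $\log K$ and the size of the circuit.

*Proof.* Introduce variables $t_0,\dots,t_L\ge0$ and $y_1,\dots,y_L\in[0,1]$, with $t_0=0$, $t_L=x$, and

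$$y_i\le t_i-t_{i-1},\qquad 1-y_i\le 2^i-1-t_i-t_{i-1}. \tag{6}$$

For $q_i(t)=t(2^i-1-t)$ one has

$$q_i(t_i)-q_{i-1}(t_{i-1})=2^{i-1}t_{i-1}+(t_i-t_{i-1})(2^i-1-t_i-t_{i-1}).$$

Summing over $i$ shows that the linear function $Q=(2^L-1)t_L-\sum_{i=1}^L2^{i-1}t_{i-1}$ satisfies

$$Q=x^2+\sum_{i=1}^L(t_i-t_{i-1})(2^i-1-t_i-t_{i-1}). \tag{7}$$

Both factors in each product are nonnegative by (6). Hence $Q\ge x^2$, with equality exactly when $t_{i-1}=\min\{t_i,\,2^i-1-t_i\}$ for all $i$.

For integer $x$, this recursion gives integers $0\le t_i<2^i$. In each product one factor is then zero and the other is a positive odd integer. Thus (6) has a unique solution $y_i$, which is 0 or 1. A small circuit recovers $x$ from $y$ by reversing the recursion.

Add variables $\theta'=\theta$, and a circuit of NAND gates that computes $\phi$ from $(y,\theta')$. Represent a gate with inputs $\alpha,\beta$ and output $o$ by

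$$0\le o\le1,\qquad o\ge1-\alpha,\qquad o\ge1-\beta,\qquad o\le2-\alpha-\beta.$$

Boolean inputs force the correct output. Let $\Phi\ge0$ be the sum of the circuit's outputs with their binary weights, and define $h$ as the minimum of $KQ+\Phi$.

For integer $x$ and $\theta=v$, the feasible set is a polytope with integer data. Exactly one of its points has $Q=x^2$, and there $\Phi=\phi(x,v)$. At every other extreme point, Cramer's rule gives $Q-x^2\ge1/\Delta$, where $\Delta\ge1$ bounds the subdeterminants of the constraint matrix. Hence $K_0=\Delta R$ gives (5).

Feasibility for all $(x,\theta)$ follows by taking convex combinations, and the value of a linear program is convex in its right-hand side. Finally, $h(1,v)\ge K\ge R\ge h(0,v)$, so convexity gives the monotonicity.

**Property 2.** Assertions (a) and (b) hold when $\psi$ is replaced by the function $\Psi$ defined in (9) below.

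*Proof.* Encode a state by

$$x_0=1,\qquad x_j=K_jx_{j-1}^2+a_j\quad(j=1,\dots,n), \tag{8}$$

where the integers $K_j>R_j$ are chosen successively. Division with remainder and square roots recover $a_{<j}$ from $x_{j-1}$. The demand $\phi_j$ can therefore be computed from $(x_{j-1},v)$, taking it to be zero on integers that encode no prefix. Choose $K_j$ large enough for Property 1, and let $h_j$ be the resulting function.

For $i=1,\dots,\nu$, define

$$\chi_i(a_{<n};v)=\begin{cases}c_i(v)+1&\text{if }\sigma(a_{<n},c_i(v))=v,\\0&\text{otherwise.}\end{cases}$$

Choose $K_n$ large enough for these functions as well, and let $h_i^*$ be their representations from Property 1 with $K=K_n$. Since $n$ is fixed, all $K_j$ and $x_j$ can be kept to $\operatorname{poly}(S)$ bits.

Let $D$ be the box between $x(0,\dots,0)$ and $x(R_1,\dots,R_n)$, and let $C(d)=\sum_jd_j$. Put $d_0=1$ and $R=\max_jR_j$, and define

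$$\Psi(d,v)=\max\Big\{\max_j\big[h_j(d_{j-1},v)-d_j\big],\ \max_i\,(R+1)3^{R_n-c_i(v)}\big[h_i^*(d_{n-1},v)-d_n\big]\Big\}. \tag{9}$$

At $d=x(a)$, the terms of the first kind equal $\phi_j(a_{<j};v)-a_j\le R$. A term of the second kind is positive only if $\sigma(a_{<n},c)=v$ for $c=c_i(v)\ge a_n$. In that case $v$ violates $(a_{<n},c)$, and hence also $a$. Therefore $\Psi(x(a),v)>0$ if and only if $v$ violates $a$.

Put $\Lambda=(R+1)3^{R_n-a_n}>R$. A positive term of the second kind with $c=a_n+\delta$ equals $\Lambda(\delta+1)3^{-\delta}$. This is less than $\Lambda$ unless $\delta=0$, which requires $v=\sigma(a)$. By (4), the vertex $\sigma(a)$ does attain $\Lambda$. This proves (b) at the design $x(a(W))$.

For (a), let $a=a(W)$. The design $x(a)$ is feasible for $W$, since no member of $W$ violates $a$. If $W$ is empty, $x(a)$ is the lower corner of $D$. Otherwise, let $d$ be feasible and suppose that $d_{j-1}\ge x_{j-1}\ge1$. For a vertex $v$ attaining the maximum in (3),

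$$d_j\ge h_j(d_{j-1},v)\ge h_j(x_{j-1},v)=x_j.$$

By induction $d\ge x(a)$, so $x(a)$ is the unique minimizer of $C$.

**Property 3.** There is a linear plant satisfying (c) whose function $\psi$ equals $\Psi$ on $D\times V$.

*Proof.* Join the programs of Property 1, using a single copy $\theta'$ of $\theta$, and minimize a new variable $w$. For each term of the first kind in (9), require $w$ to be at least the corresponding objective minus $d_j$.

For a term of the second kind, let $\epsilon_0,\dots,\epsilon_{J-1}$ be the binary digits of $R_n-c_i(v)$, where $2^J\le2R_n$. Compute them by gates from $\theta'$ alone, so that they are correct at every vertex for every $d$. Require $u_0$ to be at least $R+1$ times the difference between the corresponding objective and $d_n$, and impose

$$u_{l+1}\ge u_l-Z\epsilon_l,\qquad u_{l+1}\ge3^{2^l}u_l-Z(1-\epsilon_l)\quad(0\le l<J),\qquad w\ge u_J.$$

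Take $Z=3^{2^J}U$, where $U$ is an integer of polynomial length bounding $(R+1)|h_i^*-d_n|$ on $D\times V$. By induction, the least feasible $u_{l+1}$ is $3^{\epsilon_l2^l}$ times the least feasible $u_l$. The least $u_J$ is thus the desired term.

This gives a program

$$\min_{\zeta,w}\{w:\ F_i(d,\theta,\zeta,w)\le0\text{ for all }i\}$$

with affine $F_i$. Its value is finite on $D\times T$ and equals $\Psi$ on $D\times V$. Its dual polyhedron does not depend on $(d,\theta)$. Let the positive integer $\Gamma$ bound the sum of the multipliers at every extreme point of that polyhedron.

Define the plant by $z=(\zeta,w)$, $f_0=w$ and $f_i=w+\Gamma F_i$. For an optimal dual extreme point $\mu$,

$$\max_jf_j=w+\Gamma\max\{0,\max_iF_i\}\ \ge\ w+\sum_i\mu_iF_i.$$

By duality the right side equals the value of the program, and a primal optimum attains equality. Thus $\psi=\Psi$ on $D\times V$.

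The numbers $Z$ and, by Cramer's rule, $\Gamma$ need only $R_n\operatorname{poly}(S)$ bits. The parameters occur only in the constraints arising from $\pm(\theta_i-\theta'_i)\le0$. This proves (c) and completes the theorem. QED.

## Lower Bound for All Elimination Rules

The mechanism can be seen with two levels. Let $s$ vertices demand $1,\dots,s$ at level 1. Take two further groups of $s$ vertices, called ladders. The first ladder demands $1,\dots,s$ at level 2 when $a_1$ is even, and the second does so when $a_1$ is odd. Let the selector raise $a_2$ by one if possible, and otherwise raise $a_1$ by one.

From the empty set and without elimination, each ladder is climbed once, and the run takes $3s+1$ iterations. If the top of a ladder is discarded whenever it is idle, that ladder must be climbed again at its next use. The run then takes $(s+1)^2$ iterations. The following construction uses more ladders than can be remembered, in an order that defeats every choice of which to keep.

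**Theorem 2.** Fix $n\ge2$ and $m\in\{n-1,n\}$. Let $M\ge1$ and $N\ge2^{16}nM$. There is a family of linear plants with $n$ design variables, indexed by $r\in V$, with the following properties.

(a) Each plant has $\operatorname{poly}(p,M)$ controls and constraints. Its integer data have $\operatorname{poly}(p,M)$ bits if $m=n-1$, and $(N/M)\operatorname{poly}(p,M)$ bits if $m=n$.

(b) Let $|W_0|\le M$. For at least half of the plants, every run of capacity $M$ from $W_0$ takes at least

$$2\left(\frac{N}{2^{13}nM}\right)^m \tag{10}$$

iterations. If $W_0$ is empty, this holds for all the plants.

(c) On each plant, Algorithm II from the empty set takes $2M+2$ iterations, and so does a suitable run of capacity $M+1$. A single vertex determines the optimal design.

**Proof.** Let $G$ be the power of two with $16M\le G<32M$, and let $s$ be the largest power of two not exceeding $N/(4nG)$. Then

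$$s>\frac{N}{256\,nM}\ge256. \tag{11}$$

Level $j\le m$ will have $H_j$ ladders, where

$$H_1=1,\qquad H_{j+1}=\min\{G,\ sH_j/32\}.$$

These numbers are nondecreasing powers of two, and $H_j\ge16$ for $j\ge2$.

A *cell* of level $j$ is a pair $(g,b)$ with $1\le g\le H_j$ and $0\le b<s$. A *shuffle* is a sequence of cells in which, for each $g$, the values of $b$ appear as consecutive increasing integers. It describes several ladders being climbed in an interleaved order.

**Property 4.** For each $j<m$ there is a function $\gamma_j(g,b)\in\{1,\dots,H_{j+1}\}$, periodic in $b$ and given by a table of at most $G^3$ entries, with the following property. Every shuffle of length $sH_j/16$ contains $sH_j/(32H_{j+1})$ disjoint contiguous segments, on each of which $\gamma_j$ takes at least $H_{j+1}/8$ values.

*Proof.* Write $H=H_j$ and $H'=H_{j+1}$, and put

$$P=\min\{sH/16,\ G^2\},\qquad \tau=P/(2H'),\qquad \ell=\min\{s,P\}.$$

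All three are positive integers, and $P$ divides $sH/16$. It suffices to find $\tau$ such segments in every shuffle of length $P$.

Choose the entries $\gamma_j(g,b\bmod\ell)$ independently and uniformly. A shuffle of length $P$ reads $P$ distinct entries. Scan it from the left, ending a segment as soon as that segment contains $H'/8$ values. If fewer than $\tau$ segments are completed, the shuffle splits into $\tau$ pieces, possibly empty, whose values lie in sets $A_1,\dots,A_\tau$ of size $H'/8$.

Such a failure is described by three kinds of data:

- The sets $A_i$. There are at most $2^{H'\tau}=2^{P/2}$ choices.
- The number of cells from each ladder in each piece. There are at most $2^{P+H\tau}\le2^{3P/2}$ choices.
- The first residue read on each ladder. There are at most $\ell^H\le2^{P/2}$ choices. If $P=sH/16$, this follows from $\log_2s\le s/32$. If $P=G^2$, it follows from $4\log_2G\le G$.

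The data specify $P$ distinct entries and a set $A_i$ in which each must lie. This event has probability $8^{-P}$. The probability of any failure is therefore at most $2^{5P/2}8^{-P}<1$, which proves the property.

*The layered system.* The following vertices have special roles:

- keys $\kappa_1,\dots,\kappa_M$ and gates $\beta_1,\dots,\beta_M$;
- an entry $\eta$ and two exits $\omega,\omega'$;
- rungs $\rho(j,g,b)$ for $1\le j\le m$, $1\le g\le H_j$ and $1\le b\le s$.

The rungs with fixed $(j,g)$ form a ladder, whose *top* is $\rho(j,g,s)$. There are at most $nGs+2M+3\le N$ roles. Number them consecutively. In plant $r$, give role $i$ to the vertex obtained by adding $r$, componentwise modulo 2, to the binary expansion of $i$.

At level 1, the vertices

$$\kappa_1,\dots,\kappa_M,\ \beta_1,\dots,\beta_M,\ \eta,\ \rho(1,1,1),\dots,\rho(1,1,s)$$

demand $1,2,\dots,2M+s+1$, in this order. Both exits demand $R_1=2M+s+2$. Put $R_j=s$ for $2\le j\le m$, and put $R_n=1$ if $m=n-1$.

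The remaining demands and the selector depend on $a_1$ as follows. Demands not mentioned are zero. The selector is defined only in the cases listed, and only when the digits at levels carrying no demand are zero.

1. **$a_1\le M$.** Select $\kappa_{a_1+1}$ if $a_1<M$, and $\beta_1$ if $a_1=M$.
2. **$a_1=M+i$ with $1\le i\le M$.** The key $\kappa_i$ demands $R_n$ at level $n$. If $a_n=0$, select $\eta$. If $a_n=R_n$, select $\beta_{i+1}$, or $\omega$ when $i=M$.
3. **$2M+1\le a_1<R_1$.** Put $b_1=a_1-2M-1$, and $b_j=a_j$ for $2\le j\le m$. Put $g_1=1$ and $g_{j+1}=\gamma_j(g_j,b_j)$. At each level $2\le j\le m$, the rung $\rho(j,g_j,b)$ demands $b$. Select $\rho(j,g_j,b_j+1)$ for the largest $j\le m$ with $b_j<s$. If there is no such $j$, select $\omega'$.
4. **$a_1=R_1$.** There is no violator.

These cases cover every state $a(W)$, and each selected vertex is a violator.

Condition (4) holds with $\nu=1$. Take $c_1=0$ for the keys, $\beta_1$, $\eta$ and the vertices without a role. Take $c_1=R_n$ for the other gates and $\omega$. If $m=n-1$, take $c_1=0$ for all rungs and $\omega'$. If $m=n$, take $c_1=b-1$ for $\rho(n,g,b)$, and $c_1=s$ for the other rungs and $\omega'$.

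The system has size $\operatorname{poly}(p,M)$, and $R_n$ is either 1 or $s\le N/M$. Theorem 1 now gives plants satisfying (a).

From the empty set, Algorithm II generates the $M$ keys, the $M$ gates and $\omega$, and then stops. The same sequence results if each gate is discarded when its successor arrives, which requires capacity $M+1$. The state of $\{\omega\}$ has no violator. This proves (c).

For (b), call $W_0$ *unhelpful* if it contains none of $\kappa_M,\omega,\omega'$ and, for each $j$, meets at most $H_j/16$ ladders of level $j$. In particular, it misses the ladder of level 1. The empty set is always unhelpful.

**Property 5.** Every set of at most $M$ vertices is unhelpful for at least half of the plants.

*Proof.* For uniformly random $r$, each role falls in the set with probability at most $M/N$. By Markov's inequality, the condition at level $j$ fails with probability at most $16sM/N\le1/(4n)$. The total failure probability is at most $1/4+3M/N<1/2$.

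**Property 6.** A run of capacity $M$ from an unhelpful set never generates $\omega$.

*Proof.* Suppose that $\omega$ is generated at iteration $k$. Then $\beta_M,\kappa_M\in W_k$. Let $k_0$ be least such that each of $W_{k_0},\dots,W_k$ contains a gate. During these iterations $a_1>M$, so no key is generated. Every key held in this period therefore belongs to $W_{k_0}$. Since $\kappa_M\notin W_0$, it follows that $k_0>0$.

The set $W_{k_0-1}$ contains no gate. Generating $\beta_{i+1}$ requires holding both $\beta_i$ and $\kappa_i$, so the only gate in $W_{k_0}$ is $\beta_1$. Working backwards from $\beta_M$, each later gate must have been generated during the period. Hence every key was held during it. Thus $W_{k_0}$ contains $M$ keys and a gate, which exceeds the capacity.

A run can stop only when it holds an exit. A terminating run of capacity $M$ from an unhelpful set must therefore generate $\omega'$, and at that moment it holds the top of the ladder of level 1.

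Call an interval of iterations *$j$-rich* if at least $H_j/16$ ladders of level $j$ have no rung held at its first iteration and have their top held at some iteration in it. The whole run is 1-rich.

**Property 7.** Every $j$-rich interval has at least $sH_j/16$ iterations. A terminating run of capacity $M$ from an unhelpful set contains $(s/32)^{j-1}/H_j$ disjoint $j$-rich intervals, for each $j\le m$.

*Proof.* By case 3 of the selector, the rung $\rho(j,g,b+1)$ can be generated only while holding

$$\rho(j,g,b)\ \text{ if }b\ge1,\qquad\text{and}\qquad \rho(j+1,\gamma_j(g,b),s)\ \text{ if }j<m. \tag{12}$$

Consider a $j$-rich interval and one of the ladders counted in it. By the first condition in (12), all its rungs are generated in the interval, and their first generations there occur in increasing order. Record the cell $(g,b)$ at the first generation of $\rho(j,g,b+1)$. Over all the counted ladders, these cells form, in time order, a shuffle of length at least $sH_j/16$. Distinct cells belong to distinct iterations. This proves the first assertion.

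The second assertion holds for $j=1$. Assume it for some $j<m$. By Property 4 and the second condition in (12), each $j$-rich interval contains $sH_j/(32H_{j+1})$ disjoint subintervals, in the course of each of which at least $H_{j+1}/8$ different tops of level $j+1$ are held.

Suppose first that $H_{j+1}=G$. At the start of a subinterval, the held vertices meet at most $M\le G/16$ ladders. Every subinterval is therefore $(j+1)$-rich, and their total number is $(s/32)^j/H_{j+1}$.

Otherwise $H_{j+1}<G$, so $H_{j+1}=(s/32)^j$ and only one interval is required. At least $H_{j+1}/8$ tops are held during the run, while $W_0$ meets at most $H_{j+1}/16$ ladders of that level. Hence the whole run is $(j+1)$-rich. This completes the induction.

With $j=m$, Property 7 gives at least $(s/32)^{m-1}s/16=2(s/32)^m$ iterations. Together with (11) and Property 5, this proves (b). QED.

If $W_0$ is random and independent of the plant, averaging over $r$ gives one plant on which the expected number of iterations is at least half of (10), whatever the elimination rule. The bound also covers the initial set of Grossmann and Sargent (1978), limited to $M$ vertices. That set is chosen from the signs of the derivatives of the constraints with respect to $\theta$. By Theorem 1(c), these signs reveal nothing about $r$.

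## Elimination Based on the Value of $\psi$

A method is said to *retain a basis* if $W_{k+1}$ always contains a basis of $W_k$. Its designs then increase strictly in the order used in (2), because $v^k$ excludes $d^k$. No basis can recur, so the method stops within

$$\sum_{i\le n}\binom Ni\le(eN/n)^n \tag{13}$$

iterations. This is possible with capacity $n+1$.

One might hope to improve on (13) by filling any additional capacity with the vertices of largest $\psi$. The next result shows that neither this nor any other deterministic use of the observed values improves its order when $M\le N/2$. The adversary follows the principle used for paging by Sleator and Tarjan (1985), of asking for what is not held.

**Theorem 3.** Let $n+1\le M\le N-n$. Consider a deterministic method of capacity $M$ that starts from a fixed set and retains a basis. Suppose that it chooses $W_{k+1}$ using only the designs $d^i$, the values $\psi(d^i,v)$ for all $v\in V$, and the sets $W_i$ with their bases, for $i\le k$. Then some linear plant with $n$ design variables, of unrestricted size, requires at least $((N-M)/n)^n$ iterations.

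**Proof.** Put $R_j=s=\lfloor(N-M)/n\rfloor$ for all $j$. Attach to every prefix $a_{<j}$ an ordered list of $s$ vertices, disjoint from the lists of its shorter prefixes. At that prefix, the $i$th vertex of the list demands $i$ at level $j$, and all other vertices demand zero. The selector takes the largest $j$ with $a_j<s$ and returns vertex $a_j+1$ of the list of $a_{<j}$.

Apply Theorem 1 with the constant functions in (4). There are finitely many such systems, so the same $K_1,\dots,K_n$ can be used for all of them. By (3) and (9), everything the method observes at a state $a$ then depends only on the lists attached to prefixes of $a$.

The lists can therefore be chosen during the run. When a prefix is first reached, choose its list outside the set then held and outside the lists of its shorter prefixes. At least $N-M-(n-1)s\ge s$ vertices are available. Every partial choice extends to a complete system.

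The initial state is zero. Suppose that the state at iteration $k$ is $a$, and that the selector acts at level $j$. The set $W_{k+1}$ contains a basis of $W_k$, and $v^k$ demands zero at the earlier levels. Hence the digits before $j$ remain unchanged, and digit $j$ rises by exactly one. The longer prefixes are new, and their lists avoid $W_{k+1}$, so all later digits become zero.

The run thus visits all $(s+1)^n$ states in lexicographic order. QED.

## Discussion

The plants of Theorem 2 are artificial, and their difficulty does not come from a large number of critical points at the optimum. One vertex determines the optimal design. The difficulty is that vertices which are irrelevant at the optimum are needed in order to discover it.

The lower bounds concern the generation of the critical vertex as defined by (1), with the constraint scaling supplied by the plant. They do not cover methods that rescale the constraints or insert vertices of their own choice after the start. In particular, a method may keep discarded vertices in an archive and test them again. The algorithm of Clarkson (1995) can solve the design problem for such an archive through subproblems of $O(n^2)$ vertices. Removing a vertex from the design problem is thus a much milder step than forgetting it.

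The exponent $n$ in Theorem 2 uses coefficients whose length is proportional to $N/M$. For plants of encoding length polynomial in $p$ and $M$, the exponent is shown here to lie between $n-1$ and $n$, and its exact value remains open. The dependence of the constants on $n$ has not been optimized.

## Solution Algorithm

The order of the lower bound is attained by the following modification of Algorithm II.

**Algorithm III**

**Step 1.** Choose $W_0$ uniformly among the subsets of $V$ of size $q=M-n-1$. Set $k=0$.

**Step 2.** Compute $d^k=d(W_k)$ and a basis $B_k$ of $W_k$.

**Step 3.** Find a critical vertex $v^k$. If $\psi(d^k,v^k)\le0$, stop.

**Step 4.** Set $W_{k+1}=W_0\cup B_k\cup\{v^k\}$, increase $k$ by one, and return to Step 2.

**Theorem 4.** Let $n+1\le M\le N$. On every convex plant, Algorithm III has capacity $M$ and finds an optimal design. Its expected number of iterations is at most

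$$\left(\frac{N+1}{M-n}\right)^n. \tag{14}$$

**Proof.** The capacity bound is immediate. The method retains a basis, so its designs are distinct and it terminates. The final design solves a relaxation and is feasible at every vertex. It is therefore optimal, and by convexity it is feasible throughout $T$.

The count follows Clarkson and Shor (1989). Let $X=\{d(W):W\subseteq V\}$. For each $x\in X$, fix a set $B_x$ with $|B_x|\le n$ and $d(B_x)=x$. Every iterate belongs to $X$ and is feasible for $W_0$. It thus suffices to count the pairs $(A,x)$ with $|A|=q$ and $x\in X$ feasible for $A$.

For such a pair, let $U=A\cup B_x$. Then $d(U)=x$, so $U$ determines $x$ and $B_x$. If $|U|=q+i$, the set $A$ is obtained from $U$ by deleting $i$ elements of $B_x$. The expected number of iterations is therefore at most

$$\binom Nq^{-1}\sum_{i=0}^n\binom ni\binom N{q+i}\le\sum_{i=0}^n\binom ni\left(\frac{N-q}{q+1}\right)^i=\left(\frac{N+1}{q+1}\right)^n.$$

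This is (14). QED.

Since $M-n\ge M/(n+1)$, the bound is $O((N/M)^n)$ for fixed $n$. Theorem 2 matches it when $N\ge2^{16}nM$, and otherwise $N/M$ is bounded. For fixed $n\ge2$ and initial sets independent of the plant, the optimal worst-case expected number of iterations is therefore $\Theta((N/M)^n)$ throughout the range $n<M\le N$.

## Example

Take $p=40$ parameters, $n=3$ design variables and $M=32$ in Theorem 2, with $m=2$. From the empty set, Algorithm II finishes in 66 iterations. It can do so while holding only 33 vertices. With room for 32, every elimination rule needs at least $2^{45}/9\approx3.9\times10^{12}$ iterations, which is more than three times the total number of vertices.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $a$, $a(W)$ | State of a layered system; state of the set $W$ |
| $C$, $D$ | Cost; set of admissible designs |
| $d$, $z$, $\theta$ | Design variables, controls, uncertain parameters |
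| $H_j$, $s$ | Number of ladders at level $j$; length of a ladder |
| $M$ | Largest number of vertices held |
| $n$, $p$, $N$ | Numbers of design variables, parameters and vertices |
| $T$, $V$ | Parameter box and its vertex set |
| $W_k$ | Vertices held at iteration $k$ |
| $\phi_j$, $\sigma$ | Demand at level $j$; selector |
| $\psi$ | Feasibility function |
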